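\documentclass[12pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\scrF}{\mathcal{F}}
\newcommand{\scrK}{\mathcal{K}}
\newcommand{\scrL}{\mathcal{L}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\gau}{\mathsf{n}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\KL}{KL}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
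\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Invariant measures of stochastic forward-backward penalty schemes:\\ a worst-case bias of order one quarter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luke, Schnebel, Staudigl, Peypouquet and Qu connect a penalty-regulated stochastic differential inclusion to a forward-backward algorithm through a consistency theorem that carries no rate. We determine the worst-case rate at equilibrium, for a strongly convex objective, standard Brownian noise and a Slater point. If a constant step size $\delta$, a constant penalty parameter $\beta$ and the smoothness constant $L$ of the penalty satisfy $\delta\beta L\le1$, then the invariant measures of the algorithm and of the inclusion are at Wasserstein distance $O(\delta^{1/4})$, uniformly in the penalty. Our main result is that this order is attained, already by the mean. The example has the unit disc as feasible set, a quadratic objective, $\delta\beta L=1$, and a penalty arbitrarily close to half the squared distance. A single penalty works along a sequence of step sizes. For half the squared distance itself, smooth observables have bias $O(\delta^{1/2})$. We also show that, for a Baire-generic continuous strongly convex potential on the disc, the bias of the proximal Langevin algorithm has no order better than $1/4$. The loss comes from a current along the boundary, which the algorithm carries and the diffusion does not.
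\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the constrained minimization problem
\begin{equation}\label{eq:Opt}\tag{Opt}
\min\{\Phi(x)\mid x\in C\},\qquad C=\Psi^{-1}(0),
\end{equation}
with data of the following kind.

\begin{assumption}\label{ass:data}
The objective $\Phi:\R^d\to(-\infty,\infty]$ is proper, lower semi-continuous and $\alpha$-strongly convex, with $\alpha>0$. The penalty $\Psi:\R^d\to[0,\infty)$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{ass:Slater}
The set $C$ contains a closed ball of centre $a$ and radius $r_0>0$ on which $\Phi\le M+\min_{\R^d}\Phi$, with $M<\infty$. We put $\kappa=(d+2M)/r_0$.
\end{assumption}

The second assumption is a quantitative form of the Slater condition $\Int(\dom\Phi)\cap\Int(C)\neq\emptyset$.

Luke, Schnebel, Staudigl, Peypouquet and Qu \cite{LSSPQ} approach \eqref{eq:Opt} through a stochastic version of the multiscale dynamics of Attouch and Czarnecki \cite{AC}. With a constant penalty parameter $\beta>0$ and a standard Brownian motion $W$, which is the stationary setting of \cite[Section 7]{LSSPQ}, their system is
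\begin{equation}\label{eq:SDI}\tag{SDI}
\mathrm{d}X(t)+\partial\Phi(X(t))\dif t+\beta\nabla\Psi(X(t))\dif t\ni\mathrm{d}W(t).
\end{equation}
Its invariant measure is the Gibbs measure \cite{CJ,ASZ}
\begin{equation}\label{eq:nu}
\nu(\mathrm{d}x)=Z^{-1}e^{-2U(x)}\dif x,\qquad U=\Phi+\beta\Psi .
\end{equation}
The associated forward-backward scheme with step size $\delta>0$ is
\begin{equation}\label{eq:SFB}\tag{SFB}
X_{n+1}=\prox_{\delta\Phi}\bigl(X_n-\delta\beta\nabla\Psi(X_n)+W((n+1)\delta)-W(n\delta)\bigr).
\end{equation}
(The recursions printed in \cite[Section 5]{LSSPQ} have an additional step-size factor in front of the Brownian increment. We use the Euler--Maruyama normalization of \cite{Bernardin}, which is the one consistent with \eqref{eq:SDI}.) When $\delta\beta L\le1$, the chain \eqref{eq:SFB} has a unique invariant measure $\mu$. We call the distance between $\mu$ and $\nu$ the \emph{bias} of the scheme.

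The link between the two systems in \cite{LSSPQ} is Theorem 5.1 of that paper, due to Bernardin \cite{Bernardin}. It says that, for fixed data, the scheme converges to the inclusion on bounded time intervals as $\delta\to0$. It is stated without a rate. It also does not reach the regime in which the algorithm is run, where the penalty parameter grows as the step size shrinks; the basis pursuit experiment in \cite[Section 6]{LSSPQ} keeps their product equal to $1/L$. We ask how much can be gained in these two respects. Our results are the following.

\begin{itemize}
\item Under Assumptions \ref{ass:data} and \ref{ass:Slater}, if $\delta\beta L\le1$ and $\delta\le\kappa^{-2}$, then $\Was_2(\mu,\nu)\le4\sqrt{\kappa/\alpha}\,\delta^{1/4}$ (Theorem \ref{th:upper}). Neither $\beta$ nor the shape of $\Psi$ enters the constant.

\item This bound is sharp up to a constant factor (Theorem \ref{th:penalty}). Let $C$ be the unit disc in $\R^2$, $\Phi(x)=\frac12\norm{x-(2,0)}^2$ and $\delta\beta L=1$. For every small $\delta$ there is a penalty for which the \emph{means} of $\mu$ and $\nu$ differ by at least $c\,\delta^{1/4}$. The ratio of this penalty to $\frac12\dist(\cdot,C)^2$ can be kept as close to $1$ as we wish, and one fixed penalty works along a sequence $\delta\to0$. For $\frac12\dist(\cdot,C)^2$ itself, smooth observables have bias $O(\delta^{1/2})$.

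\item The same exponent appears for fixed data with no penalty term, where \eqref{eq:SFB} is the proximal Langevin algorithm. For a Baire-generic continuous $1$-strongly convex function on the closed disc, extended by $+\infty$, the distance $\Was_1(\mu,\nu)$ is not $O(\delta^\gamma)$ for any $\gamma>1/4$ (Theorem \ref{th:generic}).

\item Hence no order above $1/4$ can be added to \cite[Theorem 5.1]{LSSPQ}, even for gradient drift and standard Brownian noise, and even if one only compares the laws at a single time (Corollary \ref{cor:finite}).
\end{itemize}

In these examples the noise is isotropic and the boundary is a circle. Here is an informal account of what goes wrong. The penalty acts in a layer of width $\eps=\sqrt\delta$ around the circle. The curvature of the circle leaves just enough room to modulate the penalty in this layer, at wavelength $\sqrt\eps$, without losing convexity. The modulation tilts the restoring force by an angle of order $\sqrt\eps=\delta^{1/4}$. For the diffusion the tilts cancel, because it is reversible. The scheme is not reversible, and we choose the modulation so that a mean tilt survives. The boundary then acts as a ratchet, which drags the whole invariant measure sideways.

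\subsection{Related literature}

Forward-backward penalty schemes go back to \cite{ACP} in the noise-free case. With noise, the exponent $1/4$ is familiar from \emph{upper} bounds. S{\l}omi\'nski \cite{Slominski} obtains it, up to a logarithm, for the pathwise error of penalization on convex domains. Eisenmann, Kov\'acs, Kruse and Larsson \cite{EKKL} obtain it for the backward Euler--Maruyama method with multivalued drift of polynomial growth. Lehec \cite{Lehec} obtains it, up to logarithms, for the projected Langevin algorithm with a Lipschitz potential. Errors in law are usually smaller than such bounds suggest: the projected Euler scheme in a smooth domain has weak order essentially $1/2$ \cite{CPS}. Upper bounds for penalized Langevin samplers are given in \cite{BDMP,GHZ,ADW}. We know of no earlier example in which the invariant measure of one of these Langevin schemes is off by as much as $\delta^{1/4}$.

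Our upper bound uses the free-energy method of Bernton \cite{Bernton}, Durmus, Majewski and Miasojedow \cite{DMM}, and Salim and Richt\'arik \cite{SR}. The bias bounds in these works involve the smoothness constant or second moments of subgradients. For the forward step they contain the product $\delta\beta L$, and so do not tend to zero in the regime studied here. We replace these quantities by first moments, which the Slater ball controls.

The lower bounds borrow two ideas. That a periodic potential, out of phase with a periodic noise intensity, produces a current is due to B\"uttiker \cite{Buttiker} and Landauer \cite{Landauer}; here the varying intensity is created by the discretization. Describing a discrete boundary layer by the overshoots of a random walk is classical, see \cite{Siegmund}.

\paragraph{Organization of the paper}
Section \ref{sec:prelims} lists the tools, and Section \ref{sec:upper} proves the upper bound. Section \ref{sec:construction} constructs the modulated penalties. Section \ref{sec:layer} computes the resulting bias, and Section \ref{sec:lower} deduces the lower bounds. Section \ref{sec:conclusion} discusses what remains open. A Hessian computation is deferred to Appendix \ref{app:proofs}.

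\section{Notation and preliminaries}\label{sec:prelims}

\paragraph{Tools from variational analysis}
We write $\prox_{\delta\Phi}=(\Id+\delta\partial\Phi)^{-1}$. Under Assumption \ref{ass:data} this map is $(1+\alpha\delta)^{-1}$-Lipschitz, and $x=\prox_{\delta\Phi}(y)$ satisfies
\begin{equation}\label{eq:prox}
(1+\alpha\delta)\norm{x-z}^2\le\norm{y-z}^2-\norm{y-x}^2+2\delta(\Phi(z)-\Phi(x))\qquad\text{for all }z.
\end{equation}
Let $\psi$ be convex with a $1$-Lipschitz gradient $p$. Then $\Id-p$ is nonexpansive, and
\begin{equation}\label{eq:coco}
\psi(z)\ge\psi(x)+\inner{p(x),z-x}+\tfrac12\norm{p(x)-p(z)}^2 .
\end{equation}
Suppose that $p$ vanishes on the ball of centre $a$ and radius $r_0$. Monotonicity gives $\inner{p(x),x-a}\ge r_0\norm{p(x)}$, and \eqref{eq:coco}, used twice, gives $\inner{p(x),x-a}\ge\norm{p(x)}^2$. Therefore
\begin{equation}\label{eq:ball}
\norm{x-p(x)-a}^2\le\norm{x-a}^2-r_0\norm{p(x)} .
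\end{equation}

\paragraph{Tools from probability theory}
We write $\lambda(f)=\int f\dif\lambda$, and $\Was_q$ for the Wasserstein distance of order $q$. The entropy of a density is $H(\lambda)=\int\lambda\log\lambda$, and $\KL$ is the relative entropy. The centred Gaussian law with covariance $\delta\Id$ is $\gamma_\delta$. The standard normal density on $\R$ is $\gau$, and $\bar{\mathsf N}(s)=\int_s^\infty\gau$. We use four known facts.
\begin{itemize}
\item[(F1)] If $\varrho,\pi$ have finite second moments and $H(\pi)<\infty$, then \cite[Lemma 5]{DMM}
\[
\Was_2^2(\varrho*\gamma_\delta,\pi)\le\Was_2^2(\varrho,\pi)+\delta\bigl(H(\pi)-H(\varrho*\gamma_\delta)\bigr).
\]
\item[(F2)] Since $2U$ is $2\alpha$-strongly convex, the measure \eqref{eq:nu} satisfies Talagrand's inequality $\alpha\Was_2^2(\pi,\nu)\le\KL(\pi\,|\,\nu)$ \cite{OV,AGS}.
\item[(F3)] If $\gamma_1(\R^d\setminus B)=\bar{\mathsf N}(s)$ for a Borel set $B$, then $\gamma_1(\dist(\cdot,B)>v)\le\bar{\mathsf N}(s+v)$ for $v\ge0$ \cite{Borell}.
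\item[(F4)] Let $(Y_n)$ be a stationary sequence and $n_+=\inf\{n\ge1\mid Y_n\in B\}$. On the event $\{Y_0\in B\}$, the time $n_+$ is a.s.\ finite and $Y_{n_+}$ has the same law as $Y_0$ \cite[Chapter 2]{Petersen}.
\end{itemize}
If $\delta\beta L\le1$, one step of \eqref{eq:SFB} is a $(1+\alpha\delta)^{-1}$-Lipschitz function of $X_n$. Its transition kernel therefore contracts $\Was_1$ and $\Was_2$ by this factor. This gives the existence and uniqueness of $\mu$, and shows that $\mu$ has a finite second moment.

\section{An upper bound uniform in the penalty}\label{sec:upper}

In this section Assumptions \ref{ass:data} and \ref{ass:Slater} hold, $\delta\beta L\le1$ and $\kappa\sqrt\delta\le1$. We normalize $\min\Phi=0$, so that $U\ge0$ everywhere and $U\le M$ on the Slater ball. Set
\[
p=\delta\beta\nabla\Psi,\qquad V(y)=\inf_x\bigl\{2U(x)+\norm{y-x}^2/\delta\bigr\}.
\]

\begin{lemma}\label{lem:first}
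We have
\[
\text{\rm(i)}\ \ \mu(\norm p)\le\kappa\delta,\qquad
\text{\rm(ii)}\ \ \nu(\norm p)\le\kappa\delta/2,\qquad
\text{\rm(iii)}\ \ \int e^{-V}\le Ze^{2\kappa\sqrt\delta}.
\]
\end{lemma}

\begin{proof}
(i) Follow $\Ex\norm{X_n-a}^2$ through one step of the stationary chain. By \eqref{eq:ball}, the forward step lowers it by at least $r_0\mu(\norm p)$. The noise adds $d\delta$. By \eqref{eq:prox}, the backward step adds at most $2M\delta$.

(ii) For $0<s<1$ write $x_s=(1-s)x+sa$. Then $\int e^{-2U(x_s)}\dif x=(1-s)^{-d}Z$, and Jensen's inequality gives
\[
2\int(U(x)-U(x_s))\,\nu(\mathrm{d}x)\le-d\log(1-s).
\]
We have $\Phi(x_s)\le\Phi(x)+sM$. As $s\downarrow0$, the nonnegative quotient $(\Psi(x)-\Psi(x_s))/s$ increases to $\inner{\nabla\Psi(x),x-a}\ge r_0\norm{\nabla\Psi(x)}$. Dividing by $s$ and passing to the limit, we get $2r_0\beta\,\nu(\norm{\nabla\Psi})\le d+2M$.

(iii) Let $R>0$, $s=R/(R+r_0)$ and $\norm{y-x}\le R$. Then $y_s=(1-s)x+s\bigl(a+\frac{r_0}R(y-x)\bigr)$, so $U(y_s)\le U(x)+sM$. Consequently
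\[
\int\sup_{\norm{x-y}\le R}e^{-2U(x)}\dif y\le e^{2sM}(1-s)^{-d}Z\le e^{\kappa R}Z .
\]
Now let $R$ be random, with $R^2/\delta$ exponential of mean one. Since $e^{-\norm{y-x}^2/\delta}=\Pr(R\ge\norm{y-x})$, we have $e^{-V(y)}\le\Ex\sup_{\norm{x-y}\le R}e^{-2U(x)}$. Hence
\[
Z^{-1}\int e^{-V}\le\Ex e^{\kappa R}\le\bigl(\Ex e^{R/\sqrt\delta}\bigr)^{\kappa\sqrt\delta}.
\]
Finally $\Ex e^{R/\sqrt\delta}\le\Ex e^{1/2+R^2/(2\delta)}=2\sqrt e\le e^2$.
\end{proof}

\begin{theorem}\label{th:upper}
Let Assumptions \ref{ass:data} and \ref{ass:Slater} hold. If $\delta\beta L\le1$ and $\delta\le\kappa^{-2}$, then
\[
\Was_2(\mu,\nu)\le4\sqrt{\kappa/\alpha}\;\delta^{1/4}.
\]
\end{theorem}

\begin{proof}
Let $\pi$ be $\nu$ conditioned on $\{\norm p\le\sqrt\delta\}$. By Lemma \ref{lem:first}(ii) this set has measure at least $1-\kappa\sqrt\delta/2\ge1/2$. With (F2) we obtain
\begin{equation}\label{eq:pi}
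\alpha\Was_2^2(\pi,\nu)\le\KL(\pi\,|\,\nu)\le\kappa\sqrt\delta .
\end{equation}
Let $\varrho$ be the image of $\mu$ under $\Id-p$, and let $\lambda=\varrho*\gamma_\delta$. Take an optimal coupling $(Y,\xi)$ of $(\lambda,\pi)$. By invariance, $X=\prox_{\delta\Phi}(Y)$ has law $\mu$. Inequality \eqref{eq:coco} and the bound $\norm{p(\xi)}\le\sqrt\delta$ give
\begin{align*}
\norm{X-p(X)-\xi}^2&\le\norm{X-\xi}^2+2\delta\beta(\Psi(\xi)-\Psi(X))+\norm{p(X)}^2-\norm{p(X)-p(\xi)}^2\\
&\le\norm{X-\xi}^2+2\delta\beta(\Psi(\xi)-\Psi(X))+2\sqrt\delta\norm{p(X)} .
\end{align*}
Add \eqref{eq:prox} with $z=\xi$, take expectations, and use Lemma \ref{lem:first}(i):
\[
\Was_2^2(\varrho,\pi)+\alpha\delta\,\Was_2^2(\mu,\pi)\le\Was_2^2(\lambda,\pi)+2\delta\,\pi(U)-\delta\,\lambda(V)+2\kappa\delta^{3/2}.
\]
The quantities $\pi(U)$, $H(\pi)$ and $H(\lambda)$ are finite. By (F1),
\[
\alpha\Was_2^2(\mu,\pi)\le\bigl[H(\pi)+2\pi(U)\bigr]-\bigl[H(\lambda)+\lambda(V)\bigr]+2\kappa\sqrt\delta .
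\]
The first bracket equals $\KL(\pi\,|\,\nu)-\log Z$. The second is at least $-\log\int e^{-V}$, because relative entropy is nonnegative. So \eqref{eq:pi} and Lemma \ref{lem:first}(iii) yield $\alpha\Was_2^2(\mu,\pi)\le5\kappa\sqrt\delta$. The triangle inequality and \eqref{eq:pi} finish the proof, as $1+\sqrt5<4$.
\end{proof}

\section{Modulated penalties on the disc}\label{sec:construction}

From now on $d=2$, and $D$ is the closed unit disc. Polar coordinates are $(r,\theta)$, with orthonormal frame $(e_r,e_\theta)$. The letter $c$ denotes positive constants that may change from line to line.

\subsection{Overshoots of a Gaussian random walk}

Let $(S_n)_{n\ge1}$ be the partial sums of independent standard normal variables. For $s\in\R$, let $Q_s$ be the law of the first positive term of the sequence $s+S_1,s+S_2,\dots$

\begin{lemma}\label{lem:Q}
For every Lipschitz function $f$ on $[0,\infty)$, the map $s\mapsto Q_s(f)$ is smooth. There are $f_1,f_2\in C_c^\infty(1,\infty)$ such that $Q_0(f_2'^{\,2})>0$ and
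\begin{equation}\label{eq:f12}
Q_s(f_1)=\tfrac12s^2+O(|s|^3),\qquad Q_s(f_2)=O(|s|^3)\qquad(|s|\le1).
\end{equation}
\end{lemma}

\begin{proof}
Let $v\le0$, and condition on the last nonpositive position $-w$ of the walk started at $v$. This shows that $Q_v$ has a density $q(v,\cdot)$ which is a mixture of the densities
\[
\frac{\gau(y+w)}{\bar{\mathsf N}(w)}\le c(1+w)e^{-wy}\gau(y),\qquad y>0,\ w\ge0 .
\]
In particular $q(v,y)\le c\,\gau(y)$ for $v\le0$ and $y\ge1$. For general $s$, conditioning on the first step shows that $Q_s$ has the density
\[
q(s,y)=\gau(y-s)+\int_{-\infty}^0\gau(v-s)\,q(v,y)\dif v,\qquad y>0.
\]
Since $Q_v(f)$ is bounded on $v\le0$, smoothness follows. Moreover, for $y\ge1$,
\[
\gau(y)\le q(0,y)\le c\,\gau(y),\qquad\partial_sq(0,y)=(y+O(1))\gau(y),\qquad\partial_s^2q(0,y)=(y^2+O(1))\gau(y).
\]
These three functions have different growth relative to $\gau$, so they define linearly independent functionals on $C_c^\infty(1,\infty)$. Choose $f_1$ on which they take the values $(0,0,1)$, and $f_2\ne0$ on which all three vanish. We have $Q_0(f_2'^{\,2})>0$ because $q(0,\cdot)>0$.
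\end{proof}

\subsection{The penalty and its proximal counterpart}

Fix $b\ge2$ such that $f_1,f_2$ are supported in $(1,b)$. For $y\in\R$ and $\vt\in\R/2\pi\mathbb Z$ put
\[
g(y,\vt)=f_1(y)\sin2\vt+f_2(y)\cos\vt,\qquad k_0=1+\sup|\partial_y^2g| .
\]
Let $G_0\in C^1(\R)$ vanish on $(-\infty,1]$ and satisfy $G_0''=k_0\mathbf 1_{(1,b)}$. Define
\[
G=G_0-g,\qquad\tau=\partial_yG,\qquad\tau_\infty=k_0(b-1).
\]
Then $1\le\partial_y^2G\le2k_0$ for $1<y<b$. Also $\tau=0$ for $y\le1$ and $\tau=\tau_\infty$ for $y\ge b$. In particular $0\le\tau\le\min(\tau_\infty,2k_0y)$ for $y\ge0$.

Given a radius $\rho\in[\frac12,1]$ and a scale $\eps\in(0,1]$, we use the layer coordinates
\begin{equation}\label{eq:coords}
y=\frac{r-\rho}{\eps},\qquad\vt=m\theta,\qquad m=\lceil\eps^{-1/2}\rceil,
\end{equation}
and set $\Gamma_\eps(x)=\eps^2G(y,\vt)$. This function vanishes for $r\le\rho+\eps$, and $\norm{\nabla\Gamma_\eps}\le c\eps$ everywhere.

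\begin{lemma}\label{lem:convex}
There are $\eta_0,\eps_0>0$ with the following property. Let $0\le\eta\le\eta_0$ and $\rho\in[\frac12,1]$. Let $(\eps_k)_{k\ge1}$ be a finite or infinite sequence with $\eps_1\le\eps_0$ and $0<\eps_{k+1}\le\eps_k/b$. Then
\[
\Psi=\tfrac12\dist(\cdot,\rho D)^2-\eta\sum_{k\geq 1}\Gamma_{\eps_k}
\]
is convex, has a $1$-Lipschitz gradient, and satisfies
\[
(1-2k_0\eta)\,\tfrac12\dist(\cdot,\rho D)^2\le\Psi\le\tfrac12\dist(\cdot,\rho D)^2 .
\]
\end{lemma}

\begin{proof}
This is a computation of the Hessian, carried out in Appendix \ref{app:proofs}.
\end{proof}

We may assume that $4k_0\eta_0\le1$ and $2\tau_\infty\eta_0\le1$. Let $\Psi_\delta$ be the function of Lemma \ref{lem:convex} with the single scale $\eps=\sqrt\delta$, and let $T=\Id-\nabla\Psi_\delta$. Then $T$ is the identity on $\rho D$. For $y>0$,
\begin{equation}\label{eq:grad}
\nabla\Psi_\delta=\eps(y-\eta\tau)\,e_r+\frac{\eta m\eps^2}{r}\,\partial_\vt g\;e_\theta,\qquad
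T(x)=(\rho+\eta\eps\tau)\,e_r+O(\eps^{3/2})\,e_\theta .
\end{equation}
For small $\delta$ it follows that
\begin{equation}\label{eq:Tbound}
\tfrac12\eps y^+\le\norm{\nabla\Psi_\delta(x)}\le\eps y^+,\qquad\norm{T(x)}\le\rho+\eps\qquad\text{for all }x\in\R^2 .
\end{equation}

By Moreau's description of proximal maps \cite{Moreau}, the forward step $T$ is also a backward step. We need the following precise form.

\begin{lemma}\label{lem:moreau}
Let $\rho=1-\eta\eps\tau_\infty$. There is a convex function $\Phi_\delta$, continuous on $D$ and equal to $+\infty$ outside $D$, such that $T=\prox_{\delta\Phi_\delta}$. It vanishes on $\rho D$, and $0\le\Phi_\delta\le b\tau_\infty\eta$ on $D$.
\end{lemma}

\begin{proof}
The function $\Theta=\frac12\norm\cdot^2-\Psi_\delta$ is convex, with the $1$-Lipschitz gradient $T$. Its conjugate $\Theta^*$ is therefore $1$-strongly convex. So
\[
\delta\Phi_\delta(z)=\Theta^*(z)-\tfrac12\norm z^2=\sup_x\bigl\{\Psi_\delta(x)-\tfrac12\norm{x-z}^2\bigr\}
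\]
defines a closed convex function, and $(\Id+\delta\partial\Phi_\delta)^{-1}=(\partial\Theta^*)^{-1}=T$. Taking $x=z$ shows that $\Phi_\delta\ge0$.

On $\{y\ge b\}$ we have $T(x)=e_r$, so $\Theta(x)-\norm x$ is constant there. Hence $\Theta^*=+\infty$ outside $D$. For $z\in D$ the supremum may be restricted to the compact set $\{y\le b\}$, which gives continuity on $D$. On that set $\Psi_\delta(x)\le\frac12\dist(x,\rho D)^2$ and $\dist(x,\rho D)\le b\eps$. Also $\norm{x-z}\ge\dist(x,\rho D)-\dist(z,\rho D)$. Thus $\delta\Phi_\delta(z)\le b\eps\dist(z,\rho D)\le b\tau_\infty\eta\delta$.
\end{proof}

\section{Discrete-time analysis of the boundary layer}\label{sec:layer}

Fix a function $F\in C^\infty(\R^2)$ which is $1$-strongly convex and has a bounded Hessian. We treat two instances of \eqref{eq:SFB} together:
\begin{itemize}
\item[(E)] $\rho=1$, \ $\Phi=F$, \ $\Psi=\Psi_\delta$, \ $\beta=1/\delta$;
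\item[(I)] $\rho=1-\eta\eps\tau_\infty$, \ $\Phi=F+\Phi_\delta$, \ $\Psi=0$.
\end{itemize}
Let $(X_n)_{n\in\mathbb Z}$ be the stationary chain. Write its noise increments as $\eps\zeta_n$, with $\zeta_n$ standard Gaussian, and let $\scrF_n=\sigma(X_j,\zeta_{j-1}:j\le n)$. In case (E) put $Y_n=X_n$. In case (I) put $Y_n=X_{n-1}+\eps\zeta_{n-1}-\delta\nabla F(X_n)$, so that $X_n=T(Y_n)$ by Lemma \ref{lem:moreau}. In both cases
\begin{equation}\label{eq:Y}
Y_{n+1}=T(Y_n)+\eps\zeta_n-\delta\nabla F(X_{n+1}),\qquad\norm{\nabla F(X_n)}\le c_F(1+\norm{Y_n}),
\end{equation}
with $c_F$ depending only on $F$.

Throughout the section $\eta\in[0,\eta_0]$ is fixed and $\delta$ is small. The constants $c$ and those in $O(\cdot)$ may depend on $F$ and on test functions, but not on $\delta$ or $\eta$. The symbol $o(1)$ refers to $\delta\to0$. By \eqref{eq:Tbound} and \eqref{eq:Y},
\begin{equation}\label{eq:drift}
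\norm{Y_{n+1}-T(Y_n)-\eps\zeta_n}\le c\delta(1+\norm{\zeta_n}).
\end{equation}

Let $(y_n,\vt_n,\theta_n)$ be the coordinates \eqref{eq:coords} of $Y_n$. The main object is the rescaled law of the chain in the layer,
\[
\fm(h)=\eps^{-1}\,\Ex\bigl[h(y_0,\vt_0,\theta_0);\,y_0>0\bigr].
\]
We compare it with the following limiting objects, where $Z_F=\int_De^{-2F}$:
\[
\nu_F=Z_F^{-1}e^{-2F}\mathbf 1_D\dif x,\qquad
\scrL u=\tfrac12\Delta u-\inner{\nabla F,\nabla u},\qquad
\fb(w)=\frac1{2Z_F}\int_0^{2\pi}w(\theta)\,e^{-2F(\cos\theta,\sin\theta)}\dif\theta .
\]
For a smooth function $u$, we write $u_r$ and $u_\theta$ for the restrictions of $\partial_ru$ and $\partial_\theta u$ to the unit circle. They are functions of $\theta$. The divergence theorem gives $\nu_F(\scrL u)=\fb(u_r)$.

The unnormalized densities of $\nu$ and $\nu_F$ agree on $\rho D$. In case (I) they are bounded and differ only on an annulus of width at most $\eps$. In case (E) they differ by at most $c\exp(-\dist(x,D)^2/(2\delta))$ outside $D$. Hence
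\begin{equation}\label{eq:nunuF}
\int(1+\norm x)\dif|\nu-\nu_F|=O(\eps).
\end{equation}
Theorem \ref{th:upper} applies with $a=0$, $r_0=\frac12$ and a fixed $M$. Therefore
\begin{equation}\label{eq:weak}
\mu\to\nu_F\quad\text{weakly as }\delta\to0 .
\end{equation}

\subsection{A priori estimates and balance equations}

\begin{lemma}\label{lem:apriori}
We have $\Ex\norm{\nabla\Psi_\delta(Y_0)}\le c\delta$. For all $s\ge0$,
\begin{equation}\label{eq:tail}
\Pr(y_{n+1}>s\mid\scrF_n)\le ce^{-s}\,\Pr(y_{n+1}>0\mid\scrF_n),\qquad\fm(y>s)\le ce^{-s}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:drift} and \eqref{eq:ball},
\[
\Ex\norm{Y_1}^2\le\Ex\norm{T(Y_0)}^2+c\delta\le\Ex\norm{Y_0}^2-\rho\,\Ex\norm{\nabla\Psi_\delta(Y_0)}+c\delta .
\]
Stationarity gives the first claim, and then \eqref{eq:Tbound} gives $\fm(y)\le c$. If $y_0>0$ and $e=Y_0/\norm{Y_0}$, then $y_1\ge\inner{\zeta_0,e}-c\eps(1+\norm{\zeta_0})$ by \eqref{eq:grad} and \eqref{eq:drift}. So $\Ex y_1^+\ge\frac14\Pr(y_0>0)$ for small $\delta$, and $\fm(1)\le4\fm(y)\le c$.

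Consider the $\scrF_n$-measurable disc $B=\{\zeta\mid\norm{T(Y_n)+\eps\zeta}\le\rho+2c_F\delta\}$. Its radius exceeds $1$, and its distance from the origin is at most $1$ by \eqref{eq:Tbound}. Thus $\gamma_1(\R^2\setminus B)=\bar{\mathsf N}(s_0)$ with $s_0\ge-c$. By \eqref{eq:Y}, $y_{n+1}\le0$ implies $\zeta_n\in B$. Hence $\Pr(y_{n+1}>0\mid\scrF_n)\ge\bar{\mathsf N}(s_0)$. If $y_{n+1}>s\ge2$, then for small $\delta$
\[
\norm{T(Y_n)+\eps\zeta_n}\ge(1-c_F\delta)(\rho+\eps s)-c_F\delta>\rho+2c_F\delta+\eps(s/2-1),
\]
that is, $\dist(\zeta_n,B)>v$ with $v=s/2-1$. By (F3) this event has conditional probability at most $\bar{\mathsf N}(s_0+v)\le e^{cv-v^2/2}\,\bar{\mathsf N}(s_0)$. This proves the first inequality in \eqref{eq:tail}, which is trivial for $s<2$. The second follows by taking expectations.
\end{proof}

The next lemma splits the effect of the penalty into a normal force and a tangential force. Note that $m\eps\sim\delta^{1/4}$.

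\begin{lemma}\label{lem:balance}
For every $u\in C_c^\infty(\R^2)$,
\begin{equation}\label{eq:balance}
\mu(\scrL u)=\fm\bigl((y-\eta\tau)\,u_r\bigr)+\eta\,m\eps\;\fm\bigl(\partial_\vt g\;u_\theta\bigr)+O(\eps).
\end{equation}
\end{lemma}

\begin{proof}
Put $T_0=T(Y_0)$. Lemma \ref{lem:apriori} and \eqref{eq:drift} give $\Ex\norm{X_0-T_0}=O(\delta)$ and $\Ex\norm{X_1-T_0}=O(\eps)$. Expanding $u$ at $T_0$ and using \eqref{eq:Y}, we get
\[
\Ex u(Y_1)=\Ex u(T_0)+\delta\,\mu(\scrL u)+O(\delta\eps).
\]
Since $\Ex\norm{\nabla\Psi_\delta(Y_0)}^2\le\eps^3\fm(y^2)=O(\delta\eps)$, expanding $u$ at $Y_0$ gives
\[
\Ex u(Y_0)=\Ex u(T_0)+\Ex\inner{\nabla u(Y_0),\nabla\Psi_\delta(Y_0)}+O(\delta\eps).
\]
The left-hand sides are equal. Insert \eqref{eq:grad} and divide by $\delta$. This gives \eqref{eq:balance} with $\partial_ru$ and $r^{-2}\partial_\theta u$ evaluated at $Y_0$. On $\{y>0\}$ we have $|r-1|\le\eps(1+y)$, so by \eqref{eq:tail} replacing them with $u_r$ and $u_\theta$ costs $O(\eps)$.
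\end{proof}

In the limit, the normal force is uniformly distributed in the fast angle $\vt$.

\begin{lemma}\label{lem:equi}
Let $w(\theta)$ be smooth and periodic, and let $P(\vt)$ be a trigonometric polynomial with mean value $\bar P$. Then
\[
\fm\bigl((y-\eta\tau)\,P\,w\bigr)=\bar P\,\fb(w)+o(1).
\]
\end{lemma}

\begin{proof}
For $P=1$, choose $u$ with $u_r=w$ and combine \eqref{eq:balance} with \eqref{eq:weak}. For the other Fourier modes of $P$ we may approximate $w$ uniformly by trigonometric polynomials, because $\fm(y)\le c$. After complex conjugation, it remains to show that
\begin{equation}\label{eq:modes}
\fm\bigl((y-\eta\tau)e^{ik\theta}\bigr)\to0,\qquad k=\ell m+j,
\end{equation}
for fixed integers $\ell\ge1$ and $j$. Note that $k\to\infty$ and $k\eps=O(\sqrt\eps)$.

Identify $\R^2$ with $\mathbb C$, and let $T_0=T(Y_0)$. The polynomial $z^k$ is harmonic, so $\Ex(T_0+\eps\zeta_0)^k=\Ex T_0^k$. By stationarity,
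\begin{equation}\label{eq:harmonic}
\Ex\bigl[Y_0^k-T_0^k\bigr]=\Ex\bigl[Y_1^k-(T_0+\eps\zeta_0)^k\bigr].
\end{equation}
On the left, only $\{y_0>0\}$ contributes. On the segment from $T_0$ to $Y_0$ we have $|z|\le1+\eps y_0$, so the second derivative of $z^k$ is at most $k^2e^{k\eps y_0}$ there. Also $|Y_0|^{k-1}=1+O(\sqrt\eps\,e^{y_0/4})$. Taylor's formula at $Y_0$ and \eqref{eq:grad} give
\[
Y_0^k-T_0^k=k\eps\bigl[(y_0-\eta\tau(y_0,\vt_0))e^{ik\theta_0}+O(\sqrt\eps\,e^{y_0/2})\bigr].
\]
By \eqref{eq:tail}, the left side of \eqref{eq:harmonic} is therefore $k\delta\,[\fm((y-\eta\tau)e^{ik\theta})+o(1)]$.

By \eqref{eq:drift}, the right side has modulus at most
\[
ck\delta\;\Ex\Bigl[(1+|\zeta_0|)\bigl(|T_0|+c\eps(1+|\zeta_0|)\bigr)^{k-1}\Bigr].
\]
Since $|T_0|\le1+\eps$, the random variable in this expectation is bounded by $ce^{|\zeta_0|}$. By \eqref{eq:weak} and $\Ex\norm{X_0-T_0}=O(\delta)$, the law of $T_0$ converges to $\nu_F$, which is carried by the open disc. So the random variable tends to zero in probability. The right side of \eqref{eq:harmonic} is thus $o(k\delta)$, and \eqref{eq:modes} follows.
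\end{proof}

Between two visits to the layer, the radial coordinate is close to a Gaussian random walk and the angles hardly move. This yields a second balance equation. Call $h(y,\vt,\theta)$ \emph{admissible} if it is a finite sum of products of a Lipschitz function of $y\ge0$ and a smooth periodic function of $(\vt,\theta)$. For such $h$, put
\[
(\mathsf Qh)(y,\vt,\theta)=Q_{\eta\tau(y,\vt)}\bigl(h(\cdot,\vt,\theta)\bigr).
\]

\begin{lemma}\label{lem:return}
For every admissible $h$, we have $\fm(h)=\fm(\mathsf Qh)+o(1)$.
\end{lemma}

\begin{proof}
Let $n_+=\inf\{n\ge1\mid y_n>0\}$. By (F4) and $\fm(1)\le c$, it suffices to prove that
\begin{equation}\label{eq:return}
\Ex\bigl[h(y_{n_+},\vt_{n_+},\theta_{n_+})\mid\scrF_0\bigr]=(\mathsf Qh)(y_0,\vt_0,\theta_0)+o(1),
\end{equation}
uniformly on $\{y_0>0\}$. We work conditionally on $\scrF_0$. Put $e=Y_0/\norm{Y_0}$, $s=\eta\tau(y_0,\vt_0)\in[0,1]$ and $S_n=\inner{\zeta_0+\dots+\zeta_{n-1},e}$. Let $n_*$ be the first $n\ge1$ with $s+S_n>0$. Then $s+S_{n_*}$ has law $Q_s$.

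Fix an integer $J$, and consider the event where $n_*\le J$ and $\max_{0\le n<J}\norm{\zeta_n}\le J$. Its probability tends to $1$ as $J\to\infty$, uniformly in $\delta$ and $Y_0$. Recall that $T$ is the identity on $\{y\le0\}$. On this event, \eqref{eq:grad} and \eqref{eq:drift} give, for $1\le n\le\min(n_+,J)$,
\[
Y_n=(\rho+\eps s)e+\eps(\zeta_0+\dots+\zeta_{n-1})+O_J(\eps^{3/2}).
\]
Consequently
\[
y_n=s+S_n+O_J(\sqrt\eps),\qquad\theta_n=\theta_0+O_J(\eps),\qquad\vt_n=\vt_0+O_J(\sqrt\eps).
\]
Outside an event of probability $O_J(\sqrt\eps)$, all of $|s+S_1|,\dots,|s+S_J|$ exceed the first of these error terms, and then $n_+=n_*$. It follows that $(y_{n_+},\vt_{n_+},\theta_{n_+})-(s+S_{n_*},\vt_0,\theta_0)\to0$ in conditional probability, uniformly in $Y_0$.

Finally, \eqref{eq:tail} gives, for $v\ge0$,
\[
\Pr(y_{n_+}>v\mid\scrF_0)=\sum_{n\ge0}\Pr(n_+>n,\ y_{n+1}>v\mid\scrF_0)\le ce^{-v}\sum_{n\ge0}\Pr(n_+=n+1\mid\scrF_0)\le ce^{-v}.
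\]
The laws $Q_s$, $0\le s\le1$, obey the same tail bound, by the proof of Lemma \ref{lem:Q}. Since $h$ is continuous and grows at most linearly in $y$, \eqref{eq:return} follows.
\end{proof}

\subsection{The boundary current}

Let $\lambda_0>0$ be the mean of $Q_0$, and set $c_*=Q_0(f_2'^{\,2})/(4\lambda_0)>0$.

\begin{proposition}\label{prop:current}
Let $u\in C_c^\infty(\R^2)$ satisfy $u_r=0$. In both cases {\rm(E)} and {\rm(I)},
\[
\limsup_{\delta\to0}\Bigl|\delta^{-1/4}\bigl(\mu(\scrL u)-\nu(\scrL u)\bigr)-c_*\eta^3\,\fb(u_\theta)\Bigr|\le c\,\eta^4,
\]
where $c$ depends only on $F$ and $u$.
\end{proposition}

\begin{proof}
Write $w=u_\theta$. By \eqref{eq:nunuF} and $\nu_F(\scrL u)=\fb(u_r)=0$, we have $\nu(\scrL u)=O(\eps)$. So Lemma \ref{lem:balance} gives
\begin{equation}\label{eq:c0}
\delta^{-1/4}\bigl(\mu(\scrL u)-\nu(\scrL u)\bigr)=\eta\,\fm(\partial_\vt g\;w)+o(1).
\end{equation}
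We evaluate the right side by three applications of Lemma \ref{lem:return}. Each uses that $\tau$ is bounded and $\fm(1)\le c$.

First take $h=\partial_\vt g\;w=(2f_1\cos2\vt-f_2\sin\vt)\,w$. By \eqref{eq:f12},
\begin{equation}\label{eq:c1}
\fm(\partial_\vt g\;w)=\eta^2\,\fm(\tau^2\cos2\vt\;w)+O(\eta^3)+o(1).
\end{equation}

Next take $h=\tau^2\cos2\vt\;w$. By Lemma \ref{lem:Q}, replacing $Q_{\eta\tau}$ with $Q_0$ costs $O(\eta)$. Hence
\begin{equation}\label{eq:c2}
\fm(\tau^2\cos2\vt\;w)=\fm(Pw)+O(\eta)+o(1),
\end{equation}
where $P$ is the trigonometric polynomial
\[
P(\vt)=\cos2\vt\cdot Q_0\bigl((G_0'-f_1'\sin2\vt-f_2'\cos\vt)^2\bigr).
\]
When the square is expanded, the only term with nonzero mean is $Q_0(f_2'^{\,2})\cos^2\vt\cos2\vt$. Thus $\bar P=Q_0(f_2'^{\,2})/4=\lambda_0c_*$.

Finally take $h=yPw$. This gives $\fm(yPw)=\lambda_0\,\fm(Pw)+O(\eta)+o(1)$. On the other hand, $\fm(yPw)=\bar P\,\fb(w)+O(\eta)+o(1)$ by Lemma \ref{lem:equi}. Therefore
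\begin{equation}\label{eq:c3}
\fm(Pw)=c_*\fb(w)+O(\eta)+o(1).
\end{equation}
Substituting \eqref{eq:c1}--\eqref{eq:c3} into \eqref{eq:c0} proves the claim.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The penalty scheme}

\begin{theorem}\label{th:penalty}
Let $d=2$, $\Phi(x)=\frac12\norm{x-(2,0)}^2$, $\beta=1/\delta$ and $0<\sigma<1$. Consider convex penalties $\Psi$ with $1$-Lipschitz gradient such that
\[
(1-\sigma)\,\tfrac12\dist(\cdot,D)^2\le\Psi\le\tfrac12\dist(\cdot,D)^2 .
\]
There is $c_\sigma>0$ for which the following hold.
\begin{itemize}
\item[(a)] For every sufficiently small $\delta$, one of these penalties gives
\begin{equation}\label{eq:lower}
\Bigl|\int x_2\dif\mu-\int x_2\dif\nu\Bigr|\ge c_\sigma\,\delta^{1/4}.
\end{equation}
\item[(b)] One of these penalties gives \eqref{eq:lower} with $\delta=1/N$ for infinitely many integers $N$.
\end{itemize}
In particular, the suprema of $\Was_1(\mu,\nu)$ and of $\Was_2(\mu,\nu)$ over these penalties are of exact order $\delta^{1/4}$.
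\end{theorem}

\begin{proof}
(a) We use case (E) with $F=\Phi$. By symmetry $\nu_F(x_2)=0$. So the Neumann problem
\[
\scrL u=x_2\ \text{ in }D,\qquad u_r=0
\]
has a solution which is smooth up to the boundary \cite[Chapter 6]{GT}. After antisymmetrizing, $u$ is odd in $x_2$.

On the upper half-disc, $u$ has no interior maximum, because $\scrL u>0$ there. By Hopf's lemma \cite[Lemma 3.4]{GT} and $u_r=0$, the maximum is not attained on the open arc either. It is therefore attained only on the diameter, where $u=0$. So $u\sin\theta<0$ on the unit circle, except at two points. On the circle $e^{-2F}=e^{4\cos\theta-5}$, and integration by parts gives
\[
\fb(u_\theta)=\frac2{Z_F}\int_0^{2\pi}u\,\sin\theta\;e^{4\cos\theta-5}\dif\theta<0 .
\]

Extend $u$ to an element of $C_c^\infty(\R^2)$. Then $|\scrL u-x_2|\le c\dist(\cdot,D)$. By Lemma \ref{lem:apriori} and \eqref{eq:nunuF}, this function has integral $O(\eps)$ against both $\mu$ and $\nu$. Fix $\eta\in(0,\eta_0]$ so small that $2k_0\eta\le\sigma$ and that the error $c\eta^4$ in Proposition \ref{prop:current} is at most $\frac12c_*\eta^3|\fb(u_\theta)|$. For $\Psi=\Psi_\delta$ we obtain
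\begin{equation}\label{eq:liminf}
\liminf_{\delta\to0}\delta^{-1/4}|\mu(x_2)-\nu(x_2)|\ge\tfrac12c_*\eta^3|\fb(u_\theta)|=:2c_\sigma .
\end{equation}

(b) Keep this $\eta$. Let $\eps_1^{-2}$ be a large integer, $\eps_{k+1}=\eps_k^3$ and $\delta_k=\eps_k^2$. Let $\Psi$ be the function of Lemma \ref{lem:convex} for this sequence, with $\rho=1$. At step size $\delta_k$, let $\mu$ be the invariant measure of the scheme for $\Psi$, and $\mu_k$ the one for $\Psi_{\delta_k}$. Running one step of both chains with the same noise gives
\[
(1+\delta_k)\Was_1(\mu,\mu_k)\le\Was_1(\mu,\mu_k)+\mu_k\bigl(\norm{\nabla\Psi-\nabla\Psi_{\delta_k}}\bigr).
\]
The scales finer than $\eps_k$ contribute at most $c\eps_{k+1}$ to the last integrand. The coarser scales contribute at most $c$, and nothing on $\{r\le1+\eps_{k-1}\}$. By \eqref{eq:tail},
\[
\Was_1(\mu,\mu_k)\le c\,\eps_k^{-2}\bigl(\eps_k^3+\exp(-\eps_k^{-2/3})\bigr)=O(\eps_k).
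\]
The proof of \eqref{eq:nunuF} applies to $\Psi$ as well. So the Gibbs measures of both penalties satisfy $\nu(x_2)=O(\eps_k)$. Since $\eps_k=o(\delta_k^{1/4})$, \eqref{eq:liminf} gives \eqref{eq:lower} for all large $k$.

The last assertion follows from (a) and Theorem \ref{th:upper}, because $|\mu(x_2)-\nu(x_2)|\le\Was_1\le\Was_2$.
\end{proof}

\begin{remark}\label{rem:dist}
For $\Psi=\frac12\dist(\cdot,D)^2$ and the same $\Phi$ and $\beta$, we have $\mu(f)-\nu(f)=O(\delta^{1/2})$ for every smooth Lipschitz function $f$. Indeed, solve $\scrL u=f-\nu_F(f)$ in $D$ with $u_r=0$, extend $u$ as above, and use \eqref{eq:balance} with $\eta=0$ together with \eqref{eq:nunuF}. So the order of the bias is not determined by the feasible set, nor by the smoothness and quadratic growth of the penalty.
\end{remark}

\begin{remark}
By the ergodic theorem and contractivity, the Ces\`aro averages of \eqref{eq:SFB} and of \eqref{eq:SDI} converge almost surely to the means of $\mu$ and $\nu$. In Theorem \ref{th:penalty} these two limits are at least $c_\sigma\delta^{1/4}$ apart.
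\end{remark}

\subsection{Fixed data}

Let $\scrK$ be the set of continuous $1$-strongly convex functions on $D$. It is a complete metric space under the uniform norm. We extend its elements by $+\infty$ outside $D$. For $\Phi\in\scrK$, let $B_N(\Phi)$ be the value of $\Was_1(\mu,\nu)$ when $\Psi=0$ and $\delta=1/N$. Theorem \ref{th:upper} gives $B_N(\Phi)=O(N^{-1/4})$ for every $\Phi\in\scrK$.

\begin{theorem}\label{th:generic}
Let $(\omega_N)$ be any positive sequence tending to zero. The functions $\Phi\in\scrK$ with
\[
\limsup_{N\to\infty}\frac{B_N(\Phi)}{\omega_N\,N^{-1/4}}=\infty
\]
form a dense $G_\delta$ subset of $\scrK$.
\end{theorem}

\begin{proof}
The set in question is $\bigcap_{j\geq 1}\mathcal O_j$, where
\[
\mathcal O_j=\{\Phi\in\scrK\mid B_N(\Phi)>j\,\omega_NN^{-1/4}\text{ for some }N\ge j\}.
\]
By Baire's theorem it suffices to show that each $\mathcal O_j$ is open and dense.

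Let $\Phi,\Phi'\in\scrK$ be at uniform distance $s$. Adding the inequalities \eqref{eq:prox} for the two functions shows that their proximal maps differ by at most $\sqrt{2\delta s}$. By contractivity, the invariant measures of the two schemes are at $\Was_1$-distance at most $(1+1/\delta)\sqrt{2\delta s}$. The Gibbs measure is supported in $D$ and depends continuously on $\Phi$ in total variation. So $B_N$ is continuous, and $\mathcal O_j$ is open.

For density, let $\Phi\in\scrK$. Approximate $\Phi-\frac12\norm\cdot^2$ uniformly on $D$ by a maximum of finitely many affine functions, mollify, and add back $\frac12\norm\cdot^2$. This produces a function $F$ as in Section \ref{sec:layer}, as close to $\Phi$ on $D$ as we wish. After adding a small linear function, $F$ is not constant on the unit circle.

Let $w$ be the restriction of $e^{-2F}$ to the circle minus its mean value. Then $\fb(w)>0$. Choose $\chi\in C_c^\infty(0,\infty)$ equal to $1$ near $1$, and put $u=\chi(r)\int_0^\theta w$. Then $u_r=0$ and $u_\theta=w$. Since $\scrL u$ is Lipschitz, Proposition \ref{prop:current} in case (I) shows that
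\[
\liminf_{N\to\infty}N^{1/4}B_N(F+\Phi_{1/N})>0
\]
for every sufficiently small $\eta>0$. By Lemma \ref{lem:moreau}, $F+\Phi_{1/N}$ belongs to $\scrK$ and is within $b\tau_\infty\eta$ of $F$. As $\omega_N\to0$, it belongs to $\mathcal O_j$ for large $N$.
\end{proof}

The stationary bias is already visible at time one.

\begin{corollary}\label{cor:finite}
There is $\Phi\in\scrK$ with the following property. Let $\Psi=0$ and $\delta=1/N$, and start \eqref{eq:SDI} and \eqref{eq:SFB} from the same random point with law $\nu$. Then for every $\gamma>1/4$,
\[
\limsup_{N\to\infty}N^{\gamma}\,\Was_1\bigl(\Law(X_N),\Law(X(1))\bigr)=\infty .
\]
The same is then true of $\Ex\norm{X_N-X(1)}$, and of the root-mean-square error in \cite[Theorem 5.1]{LSSPQ}.
\end{corollary}

\begin{proof}
Take $\Phi$ from Theorem \ref{th:generic} with $\omega_N=1/\log(N+1)$. The law of $X(1)$ is $\nu$, which does not depend on $N$. By contractivity,
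\[
\Was_1(\Law(X_N),\mu)\le(1+1/N)^{-N}\Was_1(\nu,\mu)\le\tfrac12B_N(\Phi).
\]
Hence $\Was_1(\Law(X_N),\nu)\ge\frac12B_N(\Phi)$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

For strongly convex problems with a Slater point and $\delta\beta L\le1$, the forward-backward scheme reproduces the invariant measure of \eqref{eq:SDI} up to an error of order $\delta^{1/4}$, however stiff the penalty. No better order holds over this class. The results concern persistent noise and frozen parameters. They do not conflict with the convergence theorems of \cite{LSSPQ} for vanishing noise.

\paragraph{Other step-size ratios}
Theorem \ref{th:penalty} is proved for $\delta\beta L=1$, where the forward step is a small perturbation of a projection. We have not determined the size of the current for other values of $\delta\beta L$. Nor does Theorem \ref{th:upper} cover the range $1<\delta\beta L<2$, which \cite{LSSPQ} allows.

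\paragraph{One example for all step sizes}
For a single penalty or a single potential, our lower bounds hold along sparse sequences of step sizes. We do not know whether one fixed example can have a bias of order $\delta^{1/4}$ for all small $\delta$. Modulations at neighbouring scales would then interact, and their currents might cancel.

\appendix
\section{Omitted proofs}\label{app:proofs}

\paragraph{Proof of Lemma \ref{lem:convex}}
Since $\Gamma_\eps(0)=0$ and $\norm{\nabla\Gamma_\eps}\le c\eps$, the series converges locally uniformly with its gradient. So $\Psi$ is $C^1$, and it vanishes on $\rho D$. Assume $\eta\le1/(4k_0)$ and $b\eps_0\le1$.

The annuli $\mathcal A_k=\{\eps_k<r-\rho<b\eps_k\}$ are disjoint. Each $\Gamma_{\eps_k}$ vanishes on the inner side of $\mathcal A_k$, and is an affine function of $r$ on the outer side. Hence $\Psi$ is $C^2$ off countably many circles. For $r>\rho$ we have $\partial_r^2\Psi=1$ outside the closed annuli, and $\partial_r^2\Psi=1-\eta\,\partial_y^2G\in[1-2k_0\eta,1-\eta]$ inside them. Integration in $r$ gives
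\begin{equation}\label{eq:radial}
(1-2k_0\eta)(r-\rho)\le\partial_r\Psi\le r-\rho\qquad(r\ge\rho),
\end{equation}
and a second integration gives the stated bounds on $\Psi$.

In the frame $(e_r,e_\theta)$, the Hessian $\mathsf H$ of $\Psi$ has the entries
\[
\mathsf H_{11}=\partial_r^2\Psi,\qquad\mathsf H_{12}=\partial_r(r^{-1}\partial_\theta\Psi),\qquad\mathsf H_{22}=r^{-1}\partial_r\Psi+r^{-2}\partial_\theta^2\Psi .
\]
Outside the annuli, $\mathsf H$ is diagonal with entries in $[0,1]$. On $\mathcal A_k$ write $\eps=\eps_k$. There $\partial_\theta\Psi=\eta m\eps^2\partial_\vt g$, $m^2\eps\le4$ and $\frac12\le r\le2$. Together with \eqref{eq:radial}, this gives
\[
\tfrac12\le\mathsf H_{11}\le1-\eta,\qquad\mathsf H_{12}^2\le c\eta^2\eps,\qquad\tfrac14\eps-c\eta\eps\le\mathsf H_{22}\le2b\eps+c\eta\eps,
\]
where $c$ depends only on $g$. For small $\eta_0$ and $\eps_0$ we get $\eps/8\le\mathsf H_{22}\le1/2$, and
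\[
\det\mathsf H\ge\tfrac1{16}\eps-c\eta^2\eps\ge0,\qquad\det(\Id-\mathsf H)\ge\tfrac12\eta-c\eta^2\eps\ge0 .
\]
So $0\preceq\mathsf H\preceq\Id$ off the exceptional circles.

A line meets these circles in a countable set. Along the line, parametrized by arc length, the derivative of $\Psi$ is continuous, and off that set its own derivative lies in $[0,1]$. It is therefore nondecreasing and $1$-Lipschitz. Thus both $\Psi$ and $\frac12\norm\cdot^2-\Psi$ are convex, which implies that $\nabla\Psi$ is $1$-Lipschitz. \qed

\end{document}
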